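# A short proof of a convergence theorem for the pseudospectral abscissa

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner and Vandereycken [SIAM J. Matrix Anal. Appl., 35 (2014), pp. 292–313] showed that a subspace containing two suitable singular vectors squares the error in the pseudospectral abscissa. The vectors are taken at two points of the pseudospectrum near its right-most point, the second being closer by a fixed factor and no further to the left. At the right-most point, the smallest singular value must be simple and the boundary must have nonzero curvature. We give a short, self-contained proof of this theorem. One secant formula with complex weights produces a test vector, and one quadratic identity shows that it has the required accuracy. No case distinction is needed, and no perturbation theorem for singular vectors or pseudoinverses is invoked. We also show that membership in the pseudospectrum, which is implicit in the original argument, cannot be omitted.

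**Key words.** pseudospectra, pseudospectral abscissa, subspace acceleration, superlinear convergence, secant formula

**AMS subject classifications.** 65F15, 15A18

## 1. Introduction

Given $A\in\mathbb C^{n\times n}$ and $\varepsilon>0$, the *$\varepsilon$-pseudospectrum* and the *$\varepsilon$-pseudospectral abscissa* of $A$ are

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\sigma_{\min}(A-zI)\le\varepsilon\},\qquad \alpha_\varepsilon(A)=\max\{\operatorname{Re}z: z\in\Lambda_\varepsilon(A)\},$$

where $\sigma_{\min}$ is the smallest singular value. For large $n$, both can be approximated by restricting $A$ to a subspace $\mathcal V\subset\mathbb C^n$. If $V$ is an orthonormal basis of $\mathcal V$, the points with $\sigma_{\min}(AV-zV)\le\varepsilon$ form the compact set

$$\Lambda_\varepsilon(AV,V)=\{z\in\mathbb C:\|(A-zI)w\|\le\varepsilon\|w\|\text{ for some nonzero }w\in\mathcal V\},\tag{1.1}$$

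with $\|\cdot\|$ the 2-norm. This set grows with $\mathcal V$ and is contained in $\Lambda_\varepsilon(A)$. When it is nonempty, we denote its largest real part by $\alpha_\varepsilon(AV,V)$.

For matrices of moderate size, $\alpha_\varepsilon(A)$ can be computed by the criss-cross algorithm of Burke, Lewis, and Overton [3]. Guglielmi and Overton [4] introduced an iteration suited to large matrices. Kressner and Vandereycken [8] accelerated it by means of (1.1), and their approach was later adapted to nonlinear and quadratic eigenvalue problems [9, 10]. Their main result [8, Theorem 4.2] bounds $\alpha_\varepsilon(A)-\alpha_\varepsilon(AV,V)$ when $\mathcal V$ is spanned by two singular vectors. Under two nondegeneracy assumptions, it implies that linear convergence of their method is in fact superlinear.

Related subspace methods have been analyzed by interpolation. Kangal, Meerbergen, Mengi, and Michiels [6] and Aliyev et al. [2] use Hermite interpolation of the objective function, which calls for uniform control of the derivatives of the reduced problems. For Hermitian eigenvalue problems with one real parameter, Sirković and Kressner [11] interpolate the eigenvector; see also [7] for the Crawford number. These works address different problems. For the theorem considered here, the simplest earlier proof known to us is the original one.

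In this paper, we give a simpler proof. We keep the plan of [8], which is to cancel a first-order error by combining two singular vectors and then to show that the remaining error enters quadratically. The main change is to combine the vectors with *complex* weights. A singular vector of $A-zI$ is not holomorphic in $z$. However, once the right-most point is moved to the origin, $\bar z$ differs from $-z$ only by $2\operatorname{Re}z$, and an error of this size is affordable. The ordinary secant formula in $z$ therefore applies, and the hypothesis of the theorem bounds its weights directly.

Section 2 recalls the method and its assumptions. Section 3 proves two known facts about singular vectors, so that the argument depends on none of the cited work. The theorem is proved in Section 4, and Appendix A shows that a hypothesis left implicit in [8] cannot be dropped.

## 2. The subspace method by Kressner and Vandereycken

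Step $k$ of [8, Algorithm 3] starts from a subspace $\mathcal V_k$ with orthonormal basis $V_k$. It computes a right-most point $\mu_k$ of $\Lambda_\varepsilon(AV_k,V_k)$ and a right singular vector $v_k$ for $\sigma_{\min}(A-\mu_kI)$. It then sets $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{v_k\}$. By (1.1), the iterates lie in $\Lambda_\varepsilon(A)$ and their real parts do not decrease.

Throughout, $\mu_\alpha$ is a point of $\Lambda_\varepsilon(A)$ with $\operatorname{Re}\mu_\alpha=\alpha_\varepsilon(A)$. By continuity, $\sigma_{\min}(A-\mu_\alpha I)=\varepsilon$. We let $v_\alpha$ be a corresponding right singular vector of norm one. The assumptions of [8] are as follows.

**Assumption 1.** *The singular value $\varepsilon$ of $A-\mu_\alpha I$ is simple.*

**Assumption 2.** *The right-most point $\mu_\alpha$ is unique. In the coordinates $z-\mu_\alpha=x+\mathrm iy$, the boundary of $\Lambda_\varepsilon(A)$ near $\mu_\alpha$ is a curve $x=-\gamma y^2+O(|y|^3)$ with $\gamma>0$.*

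Near $\mu_\alpha$, the region to the right of this curve is connected, contains no boundary point, and contains points with $x>0$. It is therefore disjoint from $\Lambda_\varepsilon(A)$. Hence $y^2\le 2|x|/\gamma$ at all nearby points of the pseudospectrum, and so

$$|z-\mu_\alpha|^2=O\big(\alpha_\varepsilon(A)-\operatorname{Re}z\big)\qquad\text{for }z\in\Lambda_\varepsilon(A)\text{ close to }\mu_\alpha.\tag{2.1}$$

We use Assumption 2 only through (2.1).

## 3. Singular vectors near a right-most point

Replacing $A$ by $A-\mu_\alpha I$ translates all the sets (1.1) by $-\mu_\alpha$. In this section we may thus take $\mu_\alpha=0$. We suppose that Assumption 1 holds, so that the Hermitian matrix

$$P:=A^*A-\varepsilon^2I$$

has kernel $\operatorname{span}\{v_\alpha\}$. Its pseudoinverse satisfies $P^+P=I-v_\alpha v_\alpha^*$ and $P^+v_\alpha=0$.

The first lemma is the textbook expansion of a simple eigenvector. The values of its coefficients will play no role.

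**Lemma 3.1.** *There are $a,b\in\mathbb C^n$ such that, for all sufficiently small $z$, every right singular vector for $\sigma_{\min}(A-zI)$ can be scaled to the form*

$$v=v_\alpha+za+\bar zb+O(|z|^2).$$

*Proof.* Let $\sigma=\sigma_{\min}(A-zI)$ and $\kappa=\sigma^2-\varepsilon^2-|z|^2$. Since $|\sigma-\varepsilon|\le|z|$, we have $\kappa=O(|z|)$. The equation $(A-zI)^*(A-zI)v=\sigma^2v$ reads $Pv=(zA^*+\bar zA+\kappa I)v$, so

$$v-(v_\alpha^*v)\,v_\alpha=P^+(zA^*+\bar zA+\kappa I)\,v.$$

The right-hand side has norm $O(|z|)\|v\|$. For small $z$ we can therefore scale $v$ so that $v_\alpha^*v=1$, and then $v=v_\alpha+O(|z|)$. Substituting this into the right-hand side gives the claim with $a=P^+A^*v_\alpha$ and $b=P^+Av_\alpha$. □

The second lemma is due to Guglielmi and Overton [4, Lemma 2.7], building on [1]; see also [5]. It is quoted without proof in [8]. We derive it by the usual local argument for the maximum modulus principle.

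**Lemma 3.2.** *The number $v_\alpha^*Av_\alpha$ is real and negative.*

*Proof.* Since $A$ is invertible, $f(z)=v_\alpha^*(A-zI)^{-1}Av_\alpha$ is holomorphic near $0$, with $f(0)=1$. For $\operatorname{Re}z>0$ we have $|f(z)|\le\varepsilon/\sigma_{\min}(A-zI)<1$. Hence $f(z)=1+cz^m+O(|z|^{m+1})$ with $c\ne0$ and $m\ge1$.

Letting $z\to0$ along rays gives $\operatorname{Re}(ce^{\mathrm im\varphi})\le0$ for all $|\varphi|<\pi/2$. The numbers $ce^{\mathrm im\varphi}$ fill an arc of angle $m\pi$ with midpoint $c$, so $m=1$ and $c<0$. Finally, $v_\alpha^*A^*A=\varepsilon^2v_\alpha^*$ yields

$$c=f'(0)=v_\alpha^*A^{-1}v_\alpha=\varepsilon^{-2}\,\overline{v_\alpha^*Av_\alpha}.\qquad\square$$

## 4. Convergence analysis

### 4.1. The error bound

In the following theorem, the required closeness and the implied constants depend only on $A$, $\varepsilon$, $\mu_\alpha$, and $\beta$.

**Theorem 4.1.** *Suppose that Assumption 1 holds, and fix $0<\beta<1$. Let $\mu_1,\mu_2\in\mathbb C$ be sufficiently close to $\mu_\alpha$ and satisfy*

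$$\operatorname{Re}\mu_1\le\operatorname{Re}\mu_2\le\operatorname{Re}\mu_\alpha,\qquad|\mu_\alpha-\mu_2|<\beta\,|\mu_\alpha-\mu_1|.\tag{4.1}$$

*Let $V$ be an orthonormal basis of any subspace $\mathcal V$ that contains right singular vectors $v_j$ for $\sigma_{\min}(A-\mu_jI)$, $j=1,2$. Then $\Lambda_\varepsilon(AV,V)$ is nonempty and*

$$0\le\alpha_\varepsilon(A)-\alpha_\varepsilon(AV,V)=O(\eta^2),\qquad \eta:=\alpha_\varepsilon(A)-\operatorname{Re}\mu_1+|\mu_\alpha-\mu_1|^2.\tag{4.2}$$

*If, moreover, Assumption 2 holds and $\mu_1\in\Lambda_\varepsilon(A)$, then*

$$\alpha_\varepsilon(A)-\alpha_\varepsilon(AV,V)=O\big(|\alpha_\varepsilon(A)-\operatorname{Re}\mu_1|^2\big).\tag{4.3}$$

*Proof.* Take $\mu_\alpha=0$ as in Section 3. By (4.1), $|\operatorname{Re}\mu_j|+|\mu_j|^2\le\eta$ for $j=1,2$. Since $\bar\mu_j=-\mu_j+2\operatorname{Re}\mu_j$, Lemma 3.1 gives, after scaling,

$$v_j=v_\alpha+\mu_j(a-b)+O(\eta).$$

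The secant formula cancels the middle term. Its weights have modulus at most $1/(1-\beta)$, because $|\mu_1-\mu_2|>(1-\beta)|\mu_1|$. Thus $\mathcal V$ contains the nonzero vector

$$w:=\frac{\mu_1v_2-\mu_2v_1}{\mu_1-\mu_2}=v_\alpha+O(\eta).\tag{4.4}$$

We test $w$ in (1.1) at a real point $z=-t$, using the identity

$$\|(A+tI)w\|^2-\varepsilon^2\|w\|^2=w^*Pw+t\,\big[\,2\operatorname{Re}(w^*Aw)+t\|w\|^2\,\big].\tag{4.5}$$

As $Pv_\alpha=0$, we have $w^*Pw=(w-v_\alpha)^*P(w-v_\alpha)\le M\eta^2$ for some constant $M>0$. Set $t=M\eta^2/\theta$, where $\theta:=-v_\alpha^*Av_\alpha$ is positive by Lemma 3.2. The bracket in (4.5) equals $-2\theta+O(\eta)$, which is at most $-\theta$ for small $\eta$. Hence (4.5) is at most $M\eta^2-t\theta=0$.

This shows that $-t\in\Lambda_\varepsilon(AV,V)\subset\Lambda_\varepsilon(A)$, which proves (4.2). The bound (4.3) follows by applying (2.1) to $z=\mu_1$. □

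**Remark 4.2.** For $\mathcal V=\operatorname{span}\{v_1,v_2\}$, the bound (4.3) is [8, Theorem 4.2]. The condition $\mu_1\in\Lambda_\varepsilon(A)$ is not printed in that statement. It holds for all iterates of the method, and the proof in [8] uses it when inferring

$$|\operatorname{Im}(\mu_1-\mu_\alpha)|^2=O\big(\alpha_\varepsilon(A)-\operatorname{Re}\mu_1\big)$$

from Assumption 2. Whenever this relation holds, (4.2) implies (4.3). For unrestricted points satisfying (4.1), the bound (4.3) is false (see Appendix A), while (4.2) remains valid.

**Remark 4.3.** The proof in [8] uses real weights with denominator $\operatorname{Im}(\mu_1-\mu_2)$, which can vanish under (4.1). It therefore distinguishes two cases, and in one of them needs a separate lower bound for this denominator. It also calls on four perturbation results: a bound for singular vectors, the analyticity of eigenvectors, a formula for their derivatives, and a bound for pseudoinverses. Lemma 3.1 and (4.4) replace all of this.

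The original proof concludes with [8, Theorem 3.3], which rests on a formula for the pseudospectrum of an $n\times1$ pencil and a cancellation in the expansion of a square root. Here (4.5) takes its place. Our estimate of $w^*Pw$ is the classical second-order accuracy of Rayleigh quotients, which serves a similar purpose in [6, Theorem 2.5].

### 4.2. Local convergence

The convergence statement of [8] for the method of Section 2 follows at once. As in [8], linear convergence is a hypothesis.

**Corollary 4.4.** *Suppose that Assumptions 1 and 2 hold, and that the iterates satisfy $|\mu_\alpha-\mu_{k+1}|<\beta|\mu_\alpha-\mu_k|$ for some $0<\beta<1$ and all large $k$. Then the errors $e_k=\alpha_\varepsilon(A)-\operatorname{Re}\mu_k$ satisfy $e_{k+2}=O(e_k^2)$. In particular, they converge to zero with R-order at least $\sqrt2$.*

*Proof.* The iterates lie in $\Lambda_\varepsilon(A)$, converge to $\mu_\alpha$, and have nondecreasing real parts. Since $v_k,v_{k+1}\in\mathcal V_{k+2}$, the bound (4.3) gives a constant $C$ with $e_{k+2}\le Ce_k^2$ for large $k$. Hence $Ce_{k+2j}\le(Ce_k)^{2^j}$ for all $j\ge0$, where $Ce_k<1$ for large $k$. □

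Because the weights in (4.4) are bounded, Theorem 4.1 still holds if the unit vectors $v_1,v_2$ are perturbed by $O(\eta)$. A perturbation argument of this type is what [8] uses to pass to the variant of the method based on eigenvectors.

## 5. Conclusions

The convergence theorem of Kressner and Vandereycken, with its implicit hypothesis $\mu_1\in\Lambda_\varepsilon(A)$, reduces to the secant formula (4.4) and the identity (4.5). The same argument gives the bound (4.2), which requires neither that hypothesis nor the curvature assumption. The quadratic convergence conjectured in [8] is not addressed here.

## Appendix A. Points outside the pseudospectrum

The following example serves only to justify Remark 4.2. It shows that (4.3) can fail under Assumptions 1 and 2 and (4.1) if $\mu_1\notin\Lambda_\varepsilon(A)$.

Let $A$ be the $3\times3$ upper triangular nilpotent Jordan block, whose singular values are $1,1,0$. For small $z=x+\mathrm iy$, the smallest eigenvalue of $(A-zI)^*(A-zI)$ is simple. By the implicit function theorem, its eigenvector $v(z)$ with first entry $1$ is smooth in $(x,y)$. Since $\|(A-zI)(1,z,z^2)^T\|=|z|^3$ and the other two singular values are close to $1$,

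$$v(z)=(1,z,z^2)^T+O(|z|^3).$$

Thus $W:=\det[v,\ \partial_yv,\ \partial_y^2v]$ satisfies $W(0)=-2\mathrm i$. Fix a small $r>0$ with $W(r)\neq0$ and put $\varepsilon=\sigma_{\min}(A-rI)$.

The matrix $A$ is unitarily similar to $e^{\mathrm i\varphi}A$ for every real $\varphi$, and

$$\|(\rho I-A)^{-1}\|=\rho^{-1}\|I+\rho^{-1}A+\rho^{-2}A^2\|$$

is strictly decreasing in $\rho>0$. Hence $\Lambda_\varepsilon(A)$ is the disc $|z|\le r$, and both assumptions hold with $\mu_\alpha=r$.

Fix $0<s<\beta$. For $h>0$, the points $\mu_1=r+\mathrm ih$ and $\mu_2=r+\mathrm ish$ satisfy (4.1). Taylor expansion gives

$$\det[v(r),\ v(\mu_1),\ v(\mu_2)]=\tfrac12s(s-1)W(r)\,h^3+O(h^4).$$

For all small $h>0$, it follows that $v(r)\notin\mathcal V:=\operatorname{span}\{v(\mu_1),v(\mu_2)\}$. Only multiples $w$ of $v(r)$ satisfy $\|(A-rI)w\|\le\varepsilon\|w\|$, so $r\notin\Lambda_\varepsilon(AV,V)$. Consequently $\alpha_\varepsilon(AV,V)<\alpha_\varepsilon(A)$, whereas the right-hand side of (4.3) is zero.
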